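# Existence and Uniqueness in the Strong Product Model: A Counterexample and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong product model learns three networks from a single data matrix by penalized maximum likelihood. Its main theorem, due to Andrew, Westhead and Cutillo, asserts that the estimate always exists and is unique. We show that this theorem cannot be proved at full strength, because it is false. For the $2\times2$ identity data matrix and the default penalty weight $\rho=0.1$, there are infinitely many global minimizers. We then give a short, self-contained proof of a corrected theorem. For every $d_1\times d_2$ data matrix, a minimizer exists for all $\rho>0$, and it is unique when $\rho>(d_1+d_2)/8$. For $n\times n$ data with $n\ge2$, this threshold is optimal up to a factor of four.

## 1 INTRODUCTION

A data matrix can have dependencies along both of its axes. In a gene expression matrix, for instance, cells influence other cells and genes influence other genes. Andrew, Westhead and Cutillo (2025), henceforth AWC, model such data with one network on the rows and two on the columns. The networks are read off from the minimizer of a penalized negative log-likelihood, so it matters whether that minimizer is well defined.

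Theorem 1 of AWC says that it is, with no condition on the data or on the penalty weight. However, the proof uses a convexity property with the wrong sign, and the uniqueness claim fails. In this paper, we prove the existence claim in full, show that uniqueness needs an extra hypothesis, and prove uniqueness under an explicit one.

## 2 BACKGROUND

Uniqueness of a Gaussian estimator is usually obtained from one of two kinds of convexity. The first is ordinary convexity, which applies when the precision matrix is linear in the parameters. The second is *geodesic convexity* (g-convexity). This means convexity along every curve $t\mapsto Pe^{tU}P^T$, with $P$ invertible and $U$ diagonal (Dümbgen & Tyler, 2016, Lemma 3.6). Table 1 compares the relevant models.

| Model | Precision matrix | Negative log-likelihood | Reference |
|---|---|---|---|
| Unstructured | $A$ | convex and g-convex | Yi & Tyler (2020) |
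| Kronecker product | $A\otimes B$ | g-convex | Wiesel (2012) |
| Kronecker sum | $A\otimes I+I\otimes C$ | convex | Greenewald et al. (2019) |
| Strong product | $A\otimes B+I\otimes C$ | neither | AWC (not convex); Section 4.3 (not g-convex) |

*Table 1: Convexity of four Gaussian models in their factor matrices.*

The penalty $\|\log\Gamma\|_F^2$ comes from Deng and Tsui (2013). Dümbgen and Tyler (2016) and Yi and Tyler (2020) prove existence and uniqueness when such a penalty is added to a g-convex loss. AWC, the closest earlier work, apply this theory to the strong product.

To do so, they assert that $-\log|\sum_i\Sigma_i|$ is g-convex (their Section 4.4, property 5). The known result concerns $+\log|\sum_i\Sigma_i|$ (Wiesel, 2012; Sra & Hosseini, 2015). The difference is already visible for scalars, since $-\log(e^t+e^{-t})$ is strictly concave. Both the existence and the uniqueness arguments of AWC depend on this step. We know of no earlier correction or alternative proof.

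## 3 OUR CONTRIBUTIONS

We disprove the uniqueness claim by a symmetry argument (Section 4.4), and check that other readings of the theorem also fail (Section 4.5). We then prove the corrected theorem (Section 4.6). Existence follows from one eigenvalue bound and uses no convexity. Uniqueness follows from three second derivatives in one real variable (Section 4.3). The proofs use only linear algebra and calculus, and none of the results cited above.

## 4 METHODOLOGY

We first fix the notation and the optimization problem. A reader who wants only the corrected theorem can then read Lemma 1 and Section 4.6.

### 4.1 Notation

The data matrix $X$ is $d_1\times d_2$, and $x$ is the vector obtained by stacking its rows. We write $|M|$ for the determinant and $\|M\|$ for the Frobenius norm. A matrix is *scalar* if it is a multiple of $I$. Primes denote derivatives in $t$.

Our parameters $A,B,C$ are the matrices $\Psi_1,\Theta,\Psi_{2,w}$ of AWC. They are symmetric positive definite, of sizes $d_1,d_2,d_2$.

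### 4.2 The Strong Product Model

The precision matrix and the negative log-likelihood (Equation 1 of AWC) are

$$\Omega=A\otimes B+I\otimes C,\qquad \ell=-\tfrac12\log|\Omega|+\tfrac12x^T\Omega x,$$

where $x^T\Omega x=\operatorname{tr}[AXBX^T]+\operatorname{tr}[CX^TX]$. For a weight $\rho>0$, the estimator minimizes

$$F(A,B,C)=\ell+\rho\left(\|\log A\|^2+\|\log B\|^2+\|\log C\|^2\right).\tag{1}$$

Theorem 1 of AWC claims that this problem has exactly one solution. Its printed statement omits the logarithm from the penalty, but their definition, gradients and proof all include it. We therefore work with (1), and treat the printed version in Section 4.5.

### 4.3 Geodesic Convexity

The following lemma controls each term of $F$. Its ingredients are standard. The lower bound in (b) is the known g-convexity of log-determinants, which Vishnoi (2018) also proves by differentiating twice. Part (c) is the strong g-convexity of the squared Riemannian distance (Bhatia, 2007, Chapter 6). For our purposes, the important inequality is the *upper* bound in (b).

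**Lemma 1.** *Let $M(t)=Ze^{tL}Z^T$, where $Z$ has full row rank and $L$ is real and diagonal. Then:*

*(a) $(x^TMx)''\ge0$ for every vector $x$;*

*(b) $0\le(\log|M|)''\le\frac12\|L\|^2$;*

*(c) if $Z$ is square, then $(\|\log M\|^2)''\ge2\|L\|^2$.*

*Proof.* Put $Y=Ze^{tL/2}$, so that $M=YY^T$, $M'=YLY^T$ and $M''=YL^2Y^T$.

(a) We have $x^TM''x=\|LY^Tx\|^2$.

(b) The matrix $\Pi=Y^TM^{-1}Y$ is an orthogonal projection, and

$$\begin{aligned}(\log|M|)''&=\operatorname{tr}[M^{-1}M'']-\operatorname{tr}[(M^{-1}M')^2]\\&=\operatorname{tr}[\Pi L^2]-\operatorname{tr}[\Pi L\Pi L]=\|(I-\Pi)L\Pi\|^2.\end{aligned}$$

In an orthonormal basis adapted to $\Pi$, the matrix $(I-\Pi)L\Pi$ and its transpose are the two off-diagonal blocks of $L$. Each therefore has squared norm at most $\frac12\|L\|^2$.

(c) The matrix $N=Y^TY$ has the same eigenvalues as $M$, and $N'=\frac12(LN+NL)$. Hence

$$(\|\log M\|^2)'=2\operatorname{tr}[N^{-1}(\log N)N']=2\operatorname{tr}[L\log N].$$

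Differentiating $\log N=\int_0^\infty\left((1+s)^{-1}I-(N+sI)^{-1}\right)ds$ gives

$$(\log N)'=\int_0^\infty(N+sI)^{-1}N'(N+sI)^{-1}\,ds.$$

Fix $t$. Let $\nu_i$ be the eigenvalues of $N$, and let $l_{ij}$ be the entries of $L$ in a corresponding orthonormal eigenbasis. In this basis $N'$ has entries $m_{ij}l_{ij}$, where $m_{ij}=(\nu_i+\nu_j)/2$. Since $(\nu_i+s)(\nu_j+s)\le(m_{ij}+s)^2$,

$$(\|\log M\|^2)''=2\sum_{i,j}l_{ij}^2\int_0^\infty\frac{m_{ij}\,ds}{(\nu_i+s)(\nu_j+s)}\ge2\sum_{i,j}l_{ij}^2=2\|L\|^2.\qquad\square$$

By (b), the term $-\frac12\log|\Omega|$ works against convexity, and a small penalty cannot compensate for it. Indeed, along the geodesic $(A,B,C)=(I,\varepsilon e^tI,\varepsilon e^{-t}I)$ we have $\Omega=2\varepsilon\cosh(t)I$, so

$$F''(0)=-\tfrac12d_1d_2+\varepsilon\|X\|^2+4\rho d_2.$$

Taking $\varepsilon>0$ small shows that, for *every* data matrix, $F$ fails to be g-convex when $0\le\rho<d_1/8$.

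### 4.4 Non-Uniqueness

A non-convex function may still have a single minimizer. The next result shows that $F$ need not.

**Proposition 1.** *Let $d_1=d_2=n\ge2$, $X=\sqrt{n/2}\,I$ and $0<\rho<n/16$. Then $F$ has infinitely many global minimizers, and they give infinitely many different precision matrices $\Omega$.*

Thus the fitted distribution itself is ambiguous. This differs from the non-identifiability discussed by AWC, in which several triples represent the same $\Omega$. The idea of the proof is that $X$ has no preferred direction, whereas every optimal fit has one.

*Proof.* Here $x^T\Omega x=\frac n2\operatorname{tr}[AB+C]$. For orthogonal $O$, the map

$$(A,B,C)\mapsto(OAO^T,OBO^T,OCO^T)\tag{2}$$

preserves this trace and the penalty, and it conjugates $\Omega$ by $O\otimes O$. It therefore preserves $F$.

If $\Omega=\omega I$ is scalar, then

$$F\ge\ell=\tfrac{n^2}{2}\left(\tfrac\omega2-\log\omega\right)\ge\tfrac{n^2}{2}(1-\log2)=F(I,I,I).\tag{3}$$

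Now let $H=\operatorname{diag}(h_1,\dots,h_n)=\operatorname{diag}(1,-1,0,\dots,0)$, and consider the triple $(e^{tH},e^{-tH},I)$. Its trace term does not depend on $t$, and its penalty is $4\rho t^2$. Pairing $(i,j)$ with $(j,i)$ gives

$$|\Omega|=\prod_{i,j}\left(1+e^{t(h_i-h_j)}\right)=2^{n^2}(\cosh t)^2\left(\cosh\tfrac t2\right)^{4(n-2)}.$$

Consequently

$$\begin{aligned}F(e^{tH},e^{-tH},I)-F(I,I,I)&=4\rho t^2-\log\cosh t-2(n-2)\log\cosh\tfrac t2\\&=\left(4\rho-\tfrac n4\right)t^2+O(t^4),\end{aligned}\tag{4}$$

which is negative for small $t\ne0$. By (3), no minimizer has scalar $\Omega$. This already contradicts the theorem of AWC: a unique minimizer would be fixed by every map (2), so $A$, $B$, $C$ and $\Omega$ would all be scalar.

For the full statement, take a minimizer, which exists by Theorem 1(a) below. View $\Omega$ as an $n\times n$ array of $n\times n$ blocks. The matrix of traces of these blocks, and the sum of the diagonal blocks, are

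$$T_1=\operatorname{tr}[B]\,A+\operatorname{tr}[C]\,I,\qquad T_2=\operatorname{tr}[A]\,B+nC.$$

If both were scalar, we would have $A=aI$ and $aB+C$ scalar, making $\Omega=I\otimes(aB+C)$ scalar. So some $T_k$ is not scalar. The map (2) sends minimizers to minimizers and $T_k$ to $OT_kO^T$. Rotating the plane spanned by two eigenvectors of $T_k$ with different eigenvalues gives infinitely many values of $T_k$, and hence of $\Omega$. $\square$

### 4.5 Other Readings of the Problem

There are two ambiguities in the statement of AWC. One is the printed penalty $\rho\|\Gamma\|^2$. The other is the domain: their algorithm ranges over $B\succ0$, while their Section 4.2 also asks that $\Psi_{2,b}=B-I$ be positive definite. Neither choice rescues the theorem.

**Proposition 2.** *Let $d_1=d_2=1$, $x^2\ge1$ and $\rho>0$. No minimizer exists if the penalty is $\rho\|\Gamma\|^2$ in each parameter, or if the domain is restricted to $B\succ I$, or both.*

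*Proof.* Write the parameters as $a,b,c>0$, and put $g=\frac12\left((ab+c)^{-1}-x^2\right)$. Note that $c\ge1$ implies $g<0$. Each domain is open, so a minimizer must be stationary.

With the printed penalty, stationarity reads $gb=2\rho a$, $ga=2\rho b$ and $g=2\rho c$. The third equation gives $g>0$. The first two then give $g=2\rho$, so $c=1$, a contradiction.

With the logarithmic penalty, stationarity gives $gab=2\rho\log b$ and $gc=2\rho\log c$. If $b>1$, then $g>0$ and so $c>1$, again a contradiction. $\square$

Closing the domain does not help, and neither does another penalty on the eigenvalues. To see this, take $X=I_2$ and any finite nonnegative penalty invariant under (2). Use either domain or its closure, with $\ell=+\infty$ when $\Omega$ is singular. A unique minimizer would be a scalar triple, with objective at least $2-\frac12\log16$ by (3). But the feasible triple

$$A=\operatorname{diag}(\tfrac12,\tfrac14),\qquad B=\operatorname{diag}(2,4),\qquad C=I$$

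has $\ell=2-\frac12\log18$. It therefore does better whenever the penalty weight is small enough.

### 4.6 Existence and Uniqueness

**Theorem 1.** *Let $X$ be any real $d_1\times d_2$ matrix, and let $F$ be given by (1).*

*(a) For every $\rho>0$, $F$ has a global minimizer.*

*(b) If $\rho>(d_1+d_2)/8$, this minimizer is unique, and it is the only stationary point of $F$.*

*Proof.* (a) Let $r=(\|\log A\|^2+\|\log B\|^2+\|\log C\|^2)^{1/2}$. All eigenvalues of $A,B,C$ lie in $[e^{-r},e^r]$. Hence $\Omega\preceq2e^{2r}I$, and

$$F\ge\rho r^2-d_1d_2\left(r+\tfrac12\log2\right).$$

The right side tends to infinity with $r$. The sets $\{r\le r_0\}$ are compact and $F$ is continuous, so $F$ attains its minimum.

(b) Suppose that there are two distinct stationary points. Any two positive definite matrices $\Gamma_0,\Gamma_1$ of the same size can be written as $PP^T$ and $Pe^UP^T$ with $U$ diagonal: diagonalize $\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}=Oe^UO^T$ and take $P=\Gamma_0^{1/2}O$. The two points are therefore the values at $t=0$ and $t=1$ of a curve

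$$A=Pe^{tU}P^T,\qquad B=Qe^{tV}Q^T,\qquad C=Re^{tW}R^T.$$

Here $P,Q,R$ are invertible, $U,V,W$ are diagonal, and $\delta=\|U\|^2+\|V\|^2+\|W\|^2>0$. Along this curve $\Omega=Ze^{tL}Z^T$, where

$$Z=\begin{bmatrix}P\otimes Q&I\otimes R\end{bmatrix},\qquad L=\begin{bmatrix}U\otimes I+I\otimes V&0\\0&I\otimes W\end{bmatrix}.$$

Let $u_i,v_j$ be the diagonal entries of $U,V$. Cauchy–Schwarz gives $(u_i+v_j)^2\le(d_1+d_2)(u_i^2/d_2+v_j^2/d_1)$, so

$$\|L\|^2=\sum_{i,j}(u_i+v_j)^2+d_1\|W\|^2\le(d_1+d_2)\,\delta.$$

Apply Lemma 1(a) and (b) to $\Omega$, and Lemma 1(c) to each of $A,B,C$. This gives

$$F''\ge2\rho\delta-\tfrac14\|L\|^2\ge\left(2\rho-\frac{d_1+d_2}{4}\right)\delta>0$$

for all $t$, which contradicts $F'(0)=F'(1)=0$. Every minimizer is stationary, so the minimizer is unique. $\square$

## 5 EXAMPLES

We now apply these results to the two penalty weights used in the main experiments of AWC. Their gradient formulas drop the factor $\frac12$ from $\ell$, which amounts to halving $\rho$. The conclusions below hold under either convention.

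### 5.1 The Default Weight

Take $X=I_2$ and $\rho=0.1$. By (3), the best scalar triple has $F=2-\log4\approx0.614$. By (4) with $t=1$, the triple

$$A=\operatorname{diag}(e,e^{-1}),\qquad B=\operatorname{diag}(e^{-1},e),\qquad C=I$$

has $F=2-\log4+0.4-\log\cosh1\approx0.580$. So no minimizer is a scalar triple, and uniqueness fails.

Moreover, the three gradients at $(I,I,I)$ equal $\frac12(XX^T-I)$ or $\frac12(X^TX-I)$, and so vanish. Gradient descent started at the identity, as in AWC, stays at a point that is not even a local minimum.

### 5.2 The COIL Dataset

The COIL experiment uses a $72\times256$ matrix and $\rho=10^6$. The threshold in Theorem 1 is $41$, so in this experiment the minimizer of (1) exists and is unique.

## 6 CONCLUSION

The penalized strong product estimator always exists, but it is not always unique. For $n\times n$ data with $n\ge2$, uniqueness holds for every data matrix when $\rho>n/4$, and fails for some data matrix when $\rho<n/16$. Any guarantee that covers all such data therefore needs a weight that grows linearly with $n$.

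We have not determined the exact threshold. Our counterexample also uses highly symmetric data, so it does not show that uniqueness fails on the datasets analyzed by AWC. Whether the minimizer is unique for almost every $X$ when $\rho$ is small is a question we leave open.
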